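\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\renewcommand{\thesection}{\Roman{section}}

\title{Three-Threshold Recommendation Policies for Queues with Heterogeneous Users and Log-Concave Marginal Waiting Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer who observes the backlog of a queue sells binding recommendations to users with private types, who may instead join uninformed. For two equally likely types, Heydaribeni and Anastasopoulos showed that an optimal policy either obeys a priority rule or is a threshold policy up to an exceptional set. We describe how the policy depends on the backlog, for any finite set of types and any arrival rates. If the marginal waiting cost is strictly log-concave, every optimal policy has at most three thresholds per type: the user is told to join, leave, join and leave as the backlog grows. All three can be needed. With two types, the priority rule then always holds. For general costs, we bound the number of admission intervals, and the bound is tight up to an additive constant. We also show that the tax function of the earlier work can lose an unbounded factor in revenue. Our structural results hold both with that tax function and with unrestricted taxes. With unrestricted taxes, an optimum exists for every superlinear power cost, but need not exist for a linear one.
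\end{abstract}

\section{Introduction}
The operator of a service and its users often know different things. The operator sees the congestion, while each user knows how much the service matters to her. Mechanism design and information design each address one side of this asymmetry.

In mechanism design, allocations and payments are chosen so that agents disclose their types \cite{myerson}. When the payoff from staying out depends on the type, the participation constraint need not bind at the lowest type \cite{ls,jullien}. That payoff may also depend on the mechanism itself \cite{jms}. In information design, an informed sender commits to a rule for generating signals in order to influence a receiver \cite{kg}. The two approaches meet when information is sold to a privately informed buyer \cite{bbs,lsx}. In those works the distribution of the state is fixed. In a queue, the recommendations determine it.

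In this paper, we study the queuing model of Heydaribeni and Anastasopoulos \cite{ha}, extended to any finite set of types and any arrival rates. The reward from joining decreases strictly in the backlog and eventually becomes negative. Our main result, Theorem~\ref{structure}, shows that every optimal policy uses at most three thresholds per type if the marginal waiting cost is strictly log-concave. For general costs, it bounds the number of admission intervals by the number of changes between log-concavity and log-convexity, and Theorem~\ref{sharp} shows that this bound is tight up to an additive constant. When admissions are capped and the marginal cost is log-concave, Theorem~\ref{equiv} shows that every feasible mechanism is payoff-equivalent to one with three thresholds, even for a continuum of types.

Threshold admission goes back to Naor \cite{naor}. Lingenbrink and Iyer \cite{li} prove that one threshold is optimal when signaling to homogeneous users, and we use their formulation in terms of the stationary distribution. Threshold results also hold for welfare with two classes of users \cite{aim}, and in queue design problems in which the designer controls entry \cite{ct,cc}. Non-monotone signals appear for risk-conscious users \cite{ail}. The conference abstract \cite{jh} announces a laminar structure for throughput-maximizing signals with private types. Our problem differs from these in combining screening by taxes with an outside option that depends on congestion.

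The closest result is \cite[Theorem~4]{ha}, which concerns two equally likely types and a particular family of taxes. It gives two alternatives. In Case~1, the high type has priority where the reward is positive and the low type has priority where it is negative. This does not limit how often the recommendation changes with the backlog. In Case~2, both types are admitted below a common threshold, apart from exceptional states whose number is discussed heuristically. In that same problem, under strict log-concavity, we prove that Case~1 always holds and that each type has at most three thresholds. This covers the quadratic cost used in \cite{ha} and accounts for the gap in the admission set seen in \cite[Fig.~3]{ha}. We also find that the tax family of \cite{ha} is not always optimal, so we treat unrestricted taxes as well.

Section~\ref{model} gives the model and Section~\ref{obj} the designer's objectives. Section~\ref{tax} examines the tax function. Section~\ref{info} derives optimality conditions and addresses existence. Section~\ref{prop} states the structural results. Section~\ref{num} solves an example exactly, and Section~\ref{conc} concludes. All proofs are in the Appendix.

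\section{Model}\label{model}
A single exponential server works at rate 1. There are $n$ types $0<\theta_1<\dots<\theta_n$, and users of type $i$ arrive in a Poisson stream of rate $\lambda_i>0$. We write $\lambda=\sum_i\lambda_i$. A user of type $i$ who joins at backlog $x$ receives $\theta_iv(x)$, where $v$ is strictly decreasing and $v(0)>0$.

Only the designer sees the backlog. A user who takes part in the mechanism reports a type $j$ and pays a tax $t_j\in\mathbb R$. She is told to join with probability $\sigma_j(x)$ and, as in \cite{ha}, must follow the recommendation. A user who does not take part may leave, or may join uninformed at a price $p\ge0$.

We allow a cap $N\le\infty$ on recommendations, meaning that $\sigma_i(x)=0$ for $x\ge N$. We assume throughout that $v(x)<0$ for some $x<N$. The model of \cite{ha} has $n=2$, $\theta=(1,2)$, $\lambda_1=\lambda_2$ and $N=\infty$. We call it the \emph{binary model}.

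Under truthful participation, the stationary distribution $\mu$ satisfies
\begin{equation}\label{balance}
\mu(x+1)=a(x)\mu(x),\qquad a(x)=\sum_i\lambda_i\sigma_i(x).
\end{equation}
A \emph{policy} is a $\sigma$ for which $\mu$ exists and $\sum_x\mu(x)|v(x)|<\infty$. We denote the support of $\mu$ by $\cX$ and set $\sigma=0$ outside $\cX$. A state $x$ is \emph{open} if $\mu(x+1)>0$. Thus every state of $\cX$ is open except the last, if there is one.

For $x\ge1$, define the marginal waiting cost and its growth ratio by
\[
\Delta(x)=v(x-1)-v(x),\qquad r(x)=\frac{\Delta(x+1)}{\Delta(x)}.
\]
Then $\Delta$ is log-concave if $r$ is nonincreasing, and strictly log-concave if $r$ is strictly decreasing. For $v(x)=1-bx^\alpha$ with $b,\alpha>0$, the ratio $r(x)$ is a weighted average of $(1+1/u)^{\alpha-1}$ over $u\in(x-1,x)$. So $r$ is strictly decreasing for $\alpha>1$, constant for $\alpha=1$, and strictly increasing for $\alpha<1$.

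\section{Mechanism Objectives}\label{obj}
The \emph{outcome} of a policy is the vector $(q,\bar v)\in\mathbb R^{n+1}$ given by
\[
q_i=\sum_x\mu(x)\sigma_i(x)v(x),\qquad \bar v=\sum_x\mu(x)v(x).
\]
We call $q_i$ the allocation of type $i$. Her utility is $U_i=\theta_iq_i-t_i$, and her outside option is worth $O_i=(\theta_i\bar v-p)^+$. Following \cite[Eq.~(11)]{ha}, a mechanism $(\sigma,t)$ is \emph{feasible} if it has two properties.
\begin{itemize}
\item IR: $U_i\ge O_i$ for all $i$.
\item IC: $U_i\ge\theta_iq_j-t_j$ for all $i,j$.
\end{itemize}
As usual, IC holds if and only if $q$ is nondecreasing and, for every $i<n$,
\begin{equation}\label{adj}
t_{i+1}-t_i=\zeta_i(q_{i+1}-q_i)\quad\text{for some }\zeta_i\in[\theta_i,\theta_{i+1}].
\end{equation}
The designer's problem is
\[
\text{(P)}\qquad\text{maximize }\sum_i\lambda_it_i\text{ over all feasible mechanisms.}
\]

\begin{lemma}\label{convex}
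The set $\cK$ of outcomes of all policies is convex, and every policy satisfies
\begin{equation}\label{flow}
\sum_i\lambda_iq_i=\bar v-\mu(0)v(0)+\sum_{x\ge1}\mu(x)\Delta(x).
\end{equation}
\end{lemma}

\section{Tax Function}\label{tax}
In the binary model, \cite{ha} uses taxes of the form
\begin{equation}\label{hatax}
t_1=t_0+q_1,\qquad t_2=t_0+2q_2-q_1,\qquad t_0\in\mathbb R.
\end{equation}
Let (P$_0$) be problem (P) in the binary model with this restriction. It is the program \cite[Eq.~(18)]{ha}, to which the structural theorem of that paper applies. The second assertion of \cite[Theorem~3]{ha} is that the restriction costs no revenue. This is not true in general.

\begin{theorem}\label{gap}
In the binary model, let $\lambda=2$, $p=0$ and $v(x)=H-x$ for an integer $H\ge4$. Every mechanism feasible for \textup{(P$_0$)} earns less than $2$. The value of \textup{(P)} exceeds $H/4$, and it is not attained.
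\end{theorem}

The reason for the gap is that \eqref{hatax} always makes type 2 indifferent between the two reports. When her IR constraint limits $t_0$, type 1 can be left with a rent that IC does not require. In the example, the designer does better by compensating type 1 for joining long queues. This removes the value of joining uninformed and lets him charge type 2 her whole reward.

\section{Information Design Problem}\label{info}
For $\phi\in\mathbb R^n$ and $\kappa\ge0$, define
\[
L(q,w)=\sum_i\lambda_i\phi_iq_i-\kappa w .
\]
If $(\phi,\kappa)\ne0$, we call $L$ a \emph{virtual objective}. Its value at a policy is
\[
L(q,\bar v)=\sum_x\mu(x)\rho(x),\qquad \rho(x)=\Big(\sum_i\lambda_i\phi_i\sigma_i(x)-\kappa\Big)v(x).
\]
Fix one of (P) and (P$_0$), and let $R^*$ be its value. We say that $(q,w)\in\mathbb R^{n+1}$ \emph{supports} revenue $R$ if some taxes of the permitted form earn $R$ and satisfy IC and IR, with $w$ in place of $\bar v$.

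\begin{lemma}\label{sep}
There is a virtual objective $L$ such that $g=\sup_{\cK}L$ is finite and $L\ge g$ at every point that supports a revenue of at least $R^*$. In particular, every optimal policy maximizes $L$.
\end{lemma}

Maximizing $L$ is an admission control problem. The next lemma is its average-reward optimality equation, in the style of \cite{miller}. We prove it directly because the rewards may be unbounded.

\begin{lemma}\label{bellman}
Let $\sigma$ maximize $L$ among the policies with any given cap, and let $g$ be the maximum. There are numbers $c(x)$, with $c(-1)=0$, such that for all $x\in\cX$, with $d_i(x)=\phi_iv(x)-c(x)$,
\begin{align}
&\sigma_i(x)=1\text{ if }d_i(x)>0,\qquad\sigma_i(x)=0\text{ if }d_i(x)<0,\label{sign}\\
&c(x-1)=g+\kappa v(x)-\sum_j\lambda_jd_j(x)^+,\label{rec}\\
&\mu(x+1)c(x)=\sum_{y>x}\mu(y)\big(g-\rho(y)\big).\label{tail}
\end{align}
If $x\in\cX$ is not open, then $d_i(x)<0$ for all $i$.

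Conversely, suppose that a number $g$ and a bounded sequence $c$ with $c(-1)=0$ satisfy \eqref{rec} for all $x\ge0$. Then every policy has $L\le g$, with equality if and only if \eqref{sign} holds on its support.
\end{lemma}

Theorem~\ref{gap} shows that an optimum need not exist. The following conditions ensure that it does. They include $v(x)=1-bx^\alpha$ for every $\alpha>1$.

\begin{theorem}\label{exist}
Problem \textup{(P)} has an optimal solution if $N<\infty$. It also has one if $N=\infty$, $v(x)/x\to-\infty$ and $v(x+1)/v(x)\to1$.
\end{theorem}

\section{Structural Properties}\label{prop}
We use three notions to describe a policy.
\begin{itemize}
\item $\sigma_i$ has \emph{at most $m$ intervals} if it vanishes outside a union of at most $m$ integer intervals, possibly unbounded, and equals 1 on each of them except possibly at the endpoints.
\item $\sigma_i$ is a \emph{three-threshold rule} if there are $0\le\tau_1\le\tau_2\le\tau_3\le\infty$ with
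\[
\sigma_i(x)=\begin{cases}1&\text{if }x<\tau_1\text{ or }\tau_2<x<\tau_3,\\0&\text{if }\tau_1<x<\tau_2\text{ or }x>\tau_3.\end{cases}
\]
Randomization can occur only at the thresholds.
\item Types $i<j$ obey the \emph{priority rule} at $x$ if the following two implications hold. If $v(x)>0$ and $\sigma_i(x)>0$, then $\sigma_j(x)=1$. If $v(x)<0$ and $\sigma_j(x)>0$, then $\sigma_i(x)=1$.
\end{itemize}
Case~1 of \cite[Theorem~4]{ha} is the statement that the priority rule holds at every state.

Let $k\in\{1,2,\dots,\infty\}$ be the supremum of the lengths of increasing sequences of states $x\ge1$ along which $r(x+1)-r(x)$ alternates in sign, where a zero may be given either sign. If consecutive values of $r$ are distinct, $k$ is the number of monotone runs of $r$.

\begin{theorem}\label{structure}
Let $(\sigma,t)$ be any optimal solution of \textup{(P)} or of \textup{(P$_0$)}.
\begin{enumerate}
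\item[(a)] Every $\sigma_i$ has at most $(k+5)/2$ intervals. Each pair of types violates the priority rule in at most $k+5$ states.
\item[(b)] If $r$ is strictly monotone, every $\sigma_i$ has at most two intervals.
\item[(c)] If $r$ is strictly decreasing, every $\sigma_i$ is a three-threshold rule. Each pair of types violates the priority rule in at most three states.
\item[(d)] Let $n=2$. For \textup{(P)}, the priority rule holds at every state. For \textup{(P$_0$)}, it holds at every state if $r$ is strictly decreasing.
\end{enumerate}
\end{theorem}

Intuitively, the two intervals in (c) serve different purposes. At short backlogs, a user is admitted for the reward she receives, and she is turned away once that reward no longer justifies the congestion she causes. At longer backlogs, congestion can become useful to the designer because it lowers $\bar v$. The user is then admitted again, until her losses become too expensive to compensate.

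For a linear cost $k=\infty$, so parts (a)--(c) give no information. The next theorem covers this case, and it does not depend on the designer's objective. Call a policy \emph{sorted} if $\sigma_i(x)$ is monotone in $i$ at every $x$, nondecreasing where $v(x)>0$ and nonincreasing where $v(x)<0$. When $r$ is monotone, call it \emph{simple} if it is sorted, every $\sigma_i$ has at most two intervals, and, if $r$ is nonincreasing, every $\sigma_i$ is a three-threshold rule.

\begin{theorem}\label{equiv}
Let $r$ be monotone, not necessarily strictly, and let $(\sigma,t)$ be feasible.
\begin{enumerate}
\item[(a)] If $N<\infty$, there is a simple policy $\sigma'$ with the same allocations such that $(\sigma',t)$ is feasible. The revenue and the utility of every type are therefore unchanged.
\item[(b)] Part (a) holds for an arbitrary distribution of types on $(0,\infty)$, if policies are measurable in the type and the constraints and conclusions refer to a set of types of probability one.
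\item[(c)] If $N=\infty$ and there are finitely many types, there are feasible mechanisms with simple policies and finite supports whose allocations and taxes converge to those of $(\sigma,t)$.
\end{enumerate}
\end{theorem}

Some condition on $v$ is necessary for a bounded number of intervals, since otherwise any finite pattern of admissions can be optimal.

\begin{theorem}\label{sharp}
Consider the binary model with $\lambda=2$. For every $M\ge1$ and $S\subseteq\{1,\dots,M\}$, there are $p\ge0$ and a bounded $v$ with $k\le M+2$ such that \textup{(P)} and \textup{(P$_0$)} have the same unique optimal policy, and $\sigma_1$ is the indicator of $\{0\}\cup S$.
\end{theorem}

Taking $M=2m-2$ and $S=\{2,4,\dots,M\}$ gives $m\ge k/2$ intervals. Hence the bound on intervals in Theorem~\ref{structure}(a) is tight up to the additive constant $5/2$.

\section{Numerical Analysis}\label{num}
We give an exactly solved instance in which all three thresholds are needed. Take the binary model with $\lambda=2$ and $p=80/13$. Let $v(0),\dots,v(5)$ be as in the table, and let $\Delta(x)=15\cdot5!/x!$ for $x\ge6$. The ratios $r(x)$ are $3,2,\frac53,\frac32,\frac16,\frac17,\dots$, so $r$ is strictly decreasing.
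\[
\begin{array}{c|rrrrrr}
x&0&1&2&3&4&5\\\hline
v(x)&20&19&16&10&0&-15\\
\sigma_1(x)&1&0&0&0&1&0\\
\sigma_2(x)&1&1&1&1&1&0\\
13\mu(x)&1&2&2&2&2&4
\end{array}
\]
Appendix~H verifies that this is the unique optimal policy of both (P) and (P$_0$). It has $q_1=20/13$, $q_2=110/13$, $\bar v=50/13$ and revenue $220/13$. Type 1 is turned away at backlogs 1, 2 and 3, where her reward is positive. She is admitted again at backlog 4, where it is zero, because this makes backlog 5 more likely.

\section{Conclusion}\label{conc}
We showed that, with finitely many types and a strictly log-concave marginal waiting cost, every optimal recommendation policy has at most three thresholds per type. Under weak log-concavity, such policies reproduce all feasible payoffs when admissions are capped, and approximate them otherwise. For general costs, the number of admission intervals is controlled by the oscillation of the ratio $r$. All results assume, as in \cite{ha}, that participants follow their recommendations. We have not addressed users who may disobey.

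\section*{Appendix}

\subsection*{A. Proof of Lemma \ref{convex}}
In the variables $\mu(x)$ and $\gamma_i(x)=\mu(x)\sigma_i(x)$, the outcome, the equations \eqref{balance} and the bounds $0\le\gamma_i\le\mu$ are linear. This gives convexity. By \eqref{balance}, $\sum_i\lambda_iq_i=\sum_{x\ge1}\mu(x)v(x-1)$, which is \eqref{flow}. The series converges absolutely since $\mu(x)\le\lambda\mu(x-1)$. \qed

\subsection*{B. Proof of Theorem \ref{gap}}
Here \eqref{flow} reads $q_1+q_2-\bar v=1-(H+1)\mu(0)$. Under \eqref{hatax}, IR for type 2 gives $q_1-t_0\ge(2\bar v)^+\ge\bar v$. Hence the revenue satisfies $2(t_0+q_2)\le2(q_1+q_2-\bar v)<2$.

Now admit only type 2 for $x<H$, only type 1 for $H\le x<2H$, and nobody afterwards. Then $\mu$ is uniform on $\{0,\dots,2H\}$, and
\[
\bar v=0,\qquad q_1=-\frac{H(H-1)}{4H+2},\qquad q_2=\frac{H(H+1)}{4H+2}.
\]
Since $q_1<0<q_2$, the taxes $t_1=q_1$ and $t_2=2q_2$ are feasible. They earn $H(H+3)/(4H+2)>H/4$.

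For the last claim, let $L=q_1+2q_2-\bar v=1+q_2-(H+1)\mu(0)$ and $g=\sup_{\cK}L$. By IR, the revenue is at most $q_1+2q_2-3\bar v^+\le L-|\bar v|$. In particular $g>1$. Stopping admissions at $H$ replaces $L-1$ by at least $(L-1)/\sum_{x\le H}\mu(x)$. So $g$ is attained, by compactness, and every maximizer of $L$ is supported in $\{0,\dots,H\}$. Such a policy has $\bar v>0$. Every feasible mechanism therefore earns less than $g$.

Let $(q,\bar v)$ be the outcome of a maximizer. It has $q_1\le\bar v$ and $q_2>0$. The policy that admits only type 1, and only for $x<M$, has outcome $(-M/2+O(1),\,0,\,H-M/2)$. By Lemma~\ref{convex}, we can mix it in with weight $O(1/M)$ to obtain an outcome $(q',0)$, where $q'\to(q_1-\bar v,q_2)$ as $M\to\infty$. For large $M$, the taxes $t_1=q_1'$ and $t_2=2q_2'-(q_1')^+$ are feasible, and their sum tends to $g$. So the value of (P) is $g$. \qed

\subsection*{C. Proof of Lemma \ref{sep}}
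IR gives $t_i\le\theta_nv(0)$, so $R^*$ is finite. Let $\cD$ be the set of points that support a revenue above $R^*$. It is convex and disjoint from $\cK$.

Adding $\delta>0$ to every $q_i$ and $\theta_1\delta$ to every $t_i$ preserves IC, IR and the form \eqref{hatax}, and raises the revenue by $\lambda\theta_1\delta$. Thus $\cD$ is nonempty, and its closure contains every point that supports $R^*$. By the separation theorem in $\mathbb R^{n+1}$, some nonzero linear $L$ has $\sup_{\cK}L\le\inf_{\cD}L$. Lowering $w$ keeps a point in $\cD$, so $\kappa\ge0$. \qed

\subsection*{D. Proof of Lemma \ref{bellman}}
At open states, define $c(x)$ by \eqref{tail}. At the last state of $\cX$, if there is one, choose $c(x)$ so large that all $d_i(x)<0$. Both \eqref{sign} and \eqref{tail} hold there. Equation \eqref{tail} also holds for $x=-1$, as $\sum_y\mu(y)\rho(y)=g$.

Change the policy at a single open state $x$ to $\sigma'(x)$, with admission rate $a'(x)$. Up to normalization, the new stationary weights $\mu'(y)$ equal $\mu(y)$ for $y\le x$ and $\mu(y)a'(x)/a(x)$ for $y>x$. Optimality and \eqref{tail} give
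\[
0\ge\sum_y\mu'(y)\big(\rho'(y)-g\big)=\mu(x)\sum_i\lambda_i\big(\sigma_i'(x)-\sigma_i(x)\big)d_i(x).
\]
Since $\sigma'(x)$ is arbitrary, \eqref{sign} follows. Subtracting \eqref{tail} at $x$ from \eqref{tail} at $x-1$ gives $c(x-1)=g-\rho(x)+a(x)c(x)$. By \eqref{sign}, this is \eqref{rec}.

For the converse, take any policy, multiply \eqref{rec} by $\mu(x)$ and sum. Since $\sum_x\mu(x)c(x-1)=\sum_x\mu(x)a(x)c(x)$, we get
\[
g-L(q,\bar v)=\sum_{x,i}\mu(x)\lambda_i\big(d_i(x)^+-\sigma_i(x)d_i(x)\big).
\]
All terms are nonnegative, and they all vanish exactly when \eqref{sign} holds on the support. \qed

\subsection*{E. Proof of Theorem \ref{exist}}
Admitting everybody exactly when $v(x)>0$, with zero taxes, is feasible. So there is a maximizing sequence $(\sigma^h,t^h)$ with nonnegative revenues. Its taxes are bounded, since $t_i^h\le\theta_nv(0)$. If $N<\infty$, compactness finishes the proof. Let $N=\infty$.

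\emph{Step 1: passing to a limit.} IR gives $\sum_i\lambda_i\theta_iq_i^h\ge0$, and hence
\[
\theta_1\sum_{x:\,v(x)<0}\mu^h(x+1)|v(x)|\le\lambda\theta_nv(0).
\]
As $v(x+1)/v(x)\to1$, the sums $\sum_x\mu^h(x)|v(x)|$ are bounded. As $|v(x)|\to\infty$, the $\mu^h$ are tight. Along a subsequence, $t^h\to t$, the outcomes converge, and $\sigma^h,\mu^h$ converge pointwise. The pointwise limits define a policy $\sigma$ with stationary distribution $\mu$ and outcome $(q,\bar v)$.

Apply Fatou's lemma to $\mu^h\sigma_i^h|v|$ and to $\mu^h(1-\sigma_i^h)|v|$ on the states with $v<0$. It shows that the limit of the outcomes has the form
\[
(\tilde q,\tilde w)=(q-\omega s,\ \bar v-\omega),\qquad\omega\ge0,\quad s\in[0,1]^n.
\]
This point supports $R^*$ with the taxes $t$. If $\omega=0$, we are done. Suppose $\omega>0$. Since $\Delta(x)=o(|v(x)|)$, we have $\sum_x\mu^h(x)\Delta(x)\to\sum_x\mu(x)\Delta(x)$. Then \eqref{flow} gives $\sum_i\lambda_is_i=1$.

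\emph{Step 2: $\kappa=0$.} Take $L$ and $g$ from Lemma~\ref{sep}. From $L(\tilde q,\tilde w)\ge g\ge L(q,\bar v)$ we get $\beta:=\kappa-\sum_i\lambda_i\phi_is_i\ge0$. The policy that equals $s$ for $x<M$ and is zero afterwards has a uniform stationary distribution. Its value is
\[
\frac{-\beta\sum_{x<M}v(x)-\kappa v(M)}{M+1}.
\]
If $\kappa>0$, this tends to infinity with $M$, although $g$ is finite. So $\kappa=0$. Then $\sum_i\lambda_i\phi_i\ge0$, since large constant vectors $q$, with $w=0$, support revenues above $R^*$. As $\phi\ne0$, some $\phi_i$ is positive. Admitting only that type, at state 0, shows that $g>0$.

\emph{Step 3: an auxiliary problem.} Let $N'$ be the first state with $v\le0$. Let $g^+>0$ be the maximum of $\sum_i\lambda_i\phi_i^+q_i$ over policies with cap $N'$. We claim that no maximizer admits a type with $\phi_i\le0$. It follows that $g^+\le g$.

To prove the claim, let $x$ be an open state of a maximizer. Shift the part of the policy above $x$ down by $x+1$ states. The new stationary distribution is the old one conditioned on $\{y>x\}$ and shifted. Since $v$ is strictly decreasing, the new value exceeds the old conditional mean of $\rho$ on $\{y>x\}$, unless that mean is zero. In either case the mean is below $g^+$. By \eqref{tail}, $c(x)>0$, and the claim follows from \eqref{sign}.

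\emph{Step 4: a contradiction.} Let $u=\tilde q^+$ and $u_0=0$. The taxes $t_i'=\sum_{j\le i}\theta_j(u_j-u_{j-1})$ satisfy IC and IR at $(u,0)$. We have $t_i\le t_i'$ for all $i$. This follows from IR up to and including the first type with $\tilde q_i>0$, and from \eqref{adj} after it. Hence $L(u,0)\ge g$. If some $\tilde q_i<0$, then $t_i<0=t_i'$. In that case $((1-\delta)u,0)$ supports a revenue above $R^*$ for small $\delta>0$, so $L(u,0)>g$.

Let $q'$ be the allocation obtained from $\sigma$ by stopping admissions at $N'$. Then $u\le q^+\le q'$, and
\[
g\le L(u,0)\le\sum_i\lambda_i\phi_i^+u_i\le\sum_i\lambda_i\phi_i^+q_i'\le g^+\le g.
\]
So equality holds throughout. This forces $\tilde q=u$, and $u_i=q_i'$ whenever $\phi_i>0$. By Step 3, it also forces $q_i'=0=u_i$ whenever $\phi_i\le0$. Thus $q-\omega s=q'\ge q$, which contradicts $\omega s\ne0$. \qed

\subsection*{F. Proof of Theorem \ref{structure}}
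Throughout this subsection, $x_1<x_2<\cdots$ denote states. The rule $\sigma_i$ has at most $m$ intervals if and only if there are no $x_1,\dots,x_{2m+1}$ at which, alternately, $\sigma_i>0$ and $\sigma_i<1$. It is a three-threshold rule if and only if there are no $x_1,\dots,x_4$ at which, alternately, $\sigma_i<1$ and $\sigma_i>0$. Indeed, rules of these forms contain no such patterns. Conversely, choosing each $x_j$ as small as possible produces the endpoints or the thresholds. Each pattern ends with an admission, so all its states are open.

Let $\sigma$ maximize a virtual objective. Fix a type $i$, and write $z=\phi_i$ and $d=d_i$. We say that a word in the letters $\mathsf A$ and $\mathsf R$ \emph{occurs} if there are increasing open states, one per letter, with $d\ge0$ at each $\mathsf A$ and $d\le0$ at each $\mathsf R$. The next lemma is the main step. It counts sign changes, in the spirit of variation-diminishing arguments \cite{karlin}.

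\begin{lemma}\label{words}
For every maximizer of a virtual objective and every type, the following hold.
\begin{enumerate}
\item[(a)] If $\mathsf A(\mathsf{RA})^{m-1}$ occurs, then $m\le(k+5)/2$.
\item[(b)] If $r$ is strictly monotone, $\mathsf{ARARA}$ does not occur.
\item[(c)] If $r$ is strictly decreasing, $\mathsf{RARA}$ does not occur.
\item[(d)] If $r$ is strictly decreasing and $\phi_1=\dots=\phi_n>0$, then $\mathsf{RA}$ does not occur.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $v(-1)=d(-1)=0$ and define
\begin{gather*}
C_+=\sum_j\lambda_j(\phi_j-z)^+-\kappa,\qquad C_-=-\sum_j\lambda_j(z-\phi_j)^+-\kappa,\\
F_\pm(x)=zv(x-1)+C_\pm v(x)-g,\qquad F=\max(F_+,F_-).
\end{gather*}
Since $C_-\le C_+$, we have $F=F_+$ where $v\ge0$ and $F=F_-$ where $v\le0$.

\emph{Step 1: from signs of $d$ to signs of $F$.} Equation \eqref{rec} can be written as
\[
d(x-1)=zv(x-1)-\kappa v(x)-g+\sum_j\lambda_j\big((\phi_j-z)v(x)+d(x)\big)^+ .
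\]
The right side is nondecreasing in $d(x)$ and equals $F(x)$ when $d(x)=0$. Therefore $d(x-1)\ge0\ge d(x)$ implies $F(x)\ge0$, and $d(x-1)\le0\le d(x)$ implies $F(x)\le0$. For $x<x'$ in $\cX\cup\{-1\}$, it follows that
\begin{align}
d(x)\ge0\ge d(x')&\ \Longrightarrow\ F(y)\ge0\text{ for some }y\in(x,x'],\label{down}\\
d(x)\le0\le d(x')&\ \Longrightarrow\ F(y)\le0\text{ for some }y\in(x,x'].\label{up}
\end{align}
Next, the definition of $\rho$ gives $\rho(y)-g\le F(y)+za(y)v(y)-zv(y-1)$. Multiply by $\mu(y)$ and sum over $y>x$. By \eqref{balance}, the last two terms telescope to $-z\mu(x+1)v(x)$. With \eqref{tail}, this gives $\mu(x+1)d(x)\le\sum_{y>x}\mu(y)F(y)$. Hence
\begin{equation}\label{last}
x\text{ open and }d(x)\ge0\ \Longrightarrow\ F(y)\ge0\text{ for some }y>x.
\end{equation}
Write $+$ for $F\ge0$ and $-$ for $F\le0$. A \emph{pattern} of $F$ is a string of these signs at increasing states $y\ge1$. By \eqref{down}--\eqref{last}, the word $\mathsf A(\mathsf{RA})^{m-1}$ yields an alternating pattern of length $2m-1$ that starts with $+$. The word $\mathsf{RARA}$ yields $(-,+,-,+)$, and $\mathsf{RA}$ yields $(-,+)$. In each case the pattern lies strictly after the first state of the word.

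\emph{Step 2: the case $z=0$.} We show that $(-,+,-)$ is impossible, which gives (a)--(c). Here $F$ is a convex function of $v(x)$, so it would vanish at all three states. Two of them lie on the same side of $v=0$. Hence $g=0$, and one of $C_\pm$ is zero.

If $C_-=0$, then $\kappa=0$, $\phi\ge0$ and $\phi\ne0$. Admitting everybody at state 0 only shows that $g>0$. If $C_-<0=C_+$, let $x_0<N$ be the first state with $v<0$. Admit type $j$ exactly when $x\le x_0$ and $\phi_jv(x)\ge0$. This policy reaches $x_0$, because it admits type $i$. It has $\rho=0$ before $x_0$, $\rho(x_0)=C_-v(x_0)>0$ and $\rho(x_0+1)\ge0$. Again $g>0$, a contradiction. From now on, $z\ne0$.

\emph{Step 3: part (b).} The slope between the points $(v(x),v(x-1))$ and $(v(x+1),v(x))$ is $1/r(x)$. So for $x\ge1$, $v(x-1)$ is a strictly concave function of $v(x)$ if $r$ is strictly decreasing, and a strictly convex one if $r$ is strictly increasing. As functions of $v(x)$, $F_+$ and $F_-$ are therefore both strictly convex or both strictly concave.

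In the convex case, $F$ is strictly convex and cannot have the pattern $(-,+,-)$. In the concave case, $F$ cannot have the pattern $(+,-,+,-,+)$. Otherwise one of $F_\pm$ would be nonnegative at two of the three $+$ states and nonpositive at a state between them. This proves (b).

\emph{Step 4: parts (c) and (d).} If $z<0$, we are in the convex case, and (c) follows. Let $z>0$, which is the concave case. Suppose that $\mathsf{RARA}$ occurs with first state $x_1$, and let $y_1<\dots<y_4$ carry the pattern $(-,+,-,+)$.

If $C_+\ge0$, then $F_+$ is strictly decreasing on $x\ge1$, so it is negative after $y_1$. Then $F_-(y_2)\ge0$, $F_-(y_3)\le0$ and $F_-(y_4)\ge0$, contrary to strict concavity.

If $C_+<0$, apply \eqref{down} to $-1$ and $x_1$. It gives $y_0\le x_1<y_1$ with $F(y_0)\ge0$. If $y_0=0$, then
\[
F(1)\ge zv(0)+C_+v(1)-g>C_+v(0)-g=F(0)\ge0,
\]
so $y_1>1$ and we may take $y_0=1$ instead. Thus $F$ has the pattern $(+,-,+,-,+)$, contrary to Step 3. This proves (c).

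In (d), $F=F_+=F_-$. If $C_+\ge0$, then $F$ is strictly decreasing on $x\ge1$ and cannot have the pattern $(-,+)$. If $C_+<0$, the same choice of $y_0$ extends this pattern to $(+,-,+)$, contrary to strict concavity.

\emph{Step 5: part (a).} We may assume $m\ge3$. Let $y_1<\dots<y_{2m-1}$ satisfy $(-1)^{j-1}F(y_j)\ge0$. Split these states into two consecutive blocks according to whether $v\ge0$ or $v<0$. On each block, $F$ agrees with one function $f\in\{F_+,F_-\}$, with coefficient $C\in\{C_+,C_-\}$, and
\[
f(x)-f(x+1)=\Delta(x+1)\big(z/r(x)+C\big).
\]
If $y_j$ and $y_{j+1}$ are in the same block, there is therefore $u_j\in[y_j,y_{j+1})$ with $(-1)^{j-1}(z/r(u_j)+C)\ge0$. If $y_{j+2}$ is in that block too, then $(-1)^{j-1}z\big(r(u_{j+1})-r(u_j)\big)\ge0$. So there is $w_j\in[u_j,u_{j+1})$ with
\[
(-1)^{j-1}z\big(r(w_j+1)-r(w_j)\big)\ge0.
\]
The $w_j$ are strictly increasing. Among $j=1,\dots,2m-3$, the boundary between the blocks removes no index, one index at an end, or two consecutive indices. The remaining signs still alternate, so $k\ge2m-5$.
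\end{proof}

\emph{Parts (a)--(c) of the theorem.} By Lemma~\ref{sep}, $\sigma$ maximizes a virtual objective. By \eqref{sign}, $\sigma_i>0$ implies $d_i\ge0$, and $\sigma_i<1$ implies $d_i\le0$, on $\cX$. The statements on intervals and thresholds now follow from Lemma~\ref{words}.

For the priority rule, fix $i<j$ and note that $d_j-d_i=(\phi_j-\phi_i)v$.
\begin{itemize}
\item If $\phi_i<\phi_j$, the rule follows from \eqref{sign}.
\item If $\phi_i>\phi_j$, the rule holds with $i$ and $j$ exchanged, so $v\sigma_i\ge v\sigma_j$ at every state. As $q_i\le q_j$, we get $\sigma_i=\sigma_j$ wherever $v\ne0$. So the rule also holds as stated.
\item If $\phi_i=\phi_j$, the rule can fail only at an open state with $d_i=0$. If there are $Z$ such states, every word of length at most $Z$ occurs. Lemma~\ref{words}(a) with $m=\lceil Z/2\rceil$ gives $Z\le k+5$. Under the hypothesis of (c), Lemma~\ref{words}(c) gives $Z\le3$.
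\end{itemize}

\emph{Part (d) for \textup{(P)}.} Suppose that the rule fails at $x$. Transfer a small admission rate $\delta>0$ at $x$ from type 1 to type 2 if $v(x)>0$, and from type 2 to type 1 if $v(x)<0$. This leaves $\mu$ unchanged, lowers $q_1$ and raises $q_2$. Adjust the taxes to keep $U_1$ and $U_2$ fixed. IR is unaffected. IC reads $q_1\le(U_2-U_1)/(\theta_2-\theta_1)\le q_2$ and is preserved. The revenue rises by $\delta\mu(x)|v(x)|(\theta_2-\theta_1)>0$, a contradiction.

\emph{Part (d) for \textup{(P$_0$)}.} With the best $t_0$, the revenue is $\lambda\big(q_2+\min\{-O_1,\,q_1-O_2\}\big)$, and the only remaining constraint is $q_1\le q_2$. Suppose that the rule fails at $x$, and make the same transfer. It preserves $q_1+q_2$, so it does not lower the revenue. It raises the revenue unless $q_1\le O_2-O_1$ beforehand. After a small transfer we thus have an optimal policy with
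\[
0<\sigma_1(x),\sigma_2(x)<1,\qquad q_1<q_2,\qquad q_1<O_2-O_1\le\bar v^+ .
\]
Its outcome is a local, and hence global, maximizer over $\cK$ of the concave function $q_1+q_2-(2w-p)^+$. A maximizer of a finite concave function over a convex set also maximizes the linear function given by one of its supergradients \cite[Theorem~27.4]{rock}. So the policy maximizes the virtual objective with $\phi=(1,1)$ and $\kappa=\lambda\epsilon$, for some $\epsilon\in[0,1]$. Here $\epsilon=0$ if $2\bar v<p$, and $\epsilon=1$ if $2\bar v>p$.

By \eqref{sign}, $d(x)=0$. By Lemma~\ref{words}(d), $d>0$ below $x$, and $x+1$ is not open. So everybody is admitted below $x$ and nobody is admitted at $x+1$.

If $v(x)<0$, type 1 is rejected only at states with $v<0$, so $\bar v<q_1<\bar v^+$. Hence $\bar v<0$, $\kappa=0$ and $g>0$. Equation \eqref{rec} at $x+1$ gives $c(x)=g$. Then $d(x)=v(x)-g<0$, a contradiction.

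If $v(x)>0$, then $q_1>0$, so $O_2>0$ and $\kappa=\lambda$. Admitting everybody exactly when $v\ge0$ shows that $g\ge0$. For $y\le x$, equation \eqref{rec} reads $c(y-1)=g+\lambda c(y)$. Since $c(-1)=0$, induction gives $c(x)\le0$. Then $d(x)>0$, again a contradiction. \qed

\subsection*{G. Proof of Theorem \ref{equiv}}
We first sort the policy, using the sum-of-squares argument of \cite{gkrs}, which was brought to mechanism design in \cite{ggkms}.

\begin{lemma}\label{sort}
If a policy has nondecreasing $q$, there is a sorted policy with the same $\mu$ and $q$ that treats all types alike where $v=0$.
\end{lemma}
\begin{proof}
The policies with the given $\mu$ and $q$ form a compact set in the product topology. Choose one that minimizes the continuous function $\sum_{x,i}\lambda_i\mu(x)|v(x)|\sigma_i(x)^2$. Suppose that $v(x)\sigma_i(x)>v(x)\sigma_j(x)$ for some $i<j$ and $x\in\cX$. Since $q_i\le q_j$, the reverse strict inequality holds at some $y\in\cX$. At both states, move $\sigma_i$ and $\sigma_j$ slightly toward each other, keeping $\lambda_i\sigma_i+\lambda_j\sigma_j$ fixed. The two moves change $q_i$ in opposite directions, so their sizes can be chosen to preserve $q_i$, and hence $q_j$. The sum of squares decreases, a contradiction. Finally, where $v(x)=0$, replace every $\sigma_i(x)$ by $a(x)/\lambda$.
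\end{proof}

\emph{Part (a).} Lowering $\bar v$ relaxes IR, so it is enough to prove the following claim, which does not involve taxes. If $N<\infty$ and a policy has nondecreasing $q$, then some simple policy has the same $q$ and no larger $\bar v$.

Suppose first that $r$ is strictly monotone. Among the policies with allocation $q$, choose one that minimizes $\bar v$. Call the minimum $\bar v'$, and sort the policy by Lemma~\ref{sort}. The ray $\{(q,w):w<\bar v'\}$ is disjoint from $\cK$. Separating the two sets gives a virtual objective that the sorted policy maximizes. By Lemma~\ref{words}, this policy is simple.

For weakly monotone $r$, first apply Lemma~\ref{sort} to the given policy. Define $v_\eta$ by $v_\eta(0)=v(0)$ and $\Delta_\eta(x)=\Delta(x)e^{-\eta x^2}$. Take $\eta>0$ if $r$ is nonincreasing and $\eta<0$ otherwise. Then $r_\eta$ is strictly monotone in the same direction. For small $|\eta|$, the function $v_\eta$ has the sign of $v$ at every $x\le N$ with $v(x)\ne0$. So the policy is also sorted for $v_\eta$, and its allocations under $v_\eta$ are nondecreasing.

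Apply the strict case to $v_\eta$, and take a convergent subsequence of the resulting policies as $\eta\to0$. Outcomes are continuous because $N<\infty$, so the limit has allocation $q$ and no larger $\bar v$. It is sorted. The forbidden patterns at the start of Appendix~F consist of finitely many strict inequalities, so the limit contains none of them. This proves the claim.

\emph{Part (b).} On a set of probability one, $q(\theta)$ is bounded and nondecreasing. For $h\ge1$, group the types by the value of $\lfloor hq(\theta)\rfloor$ and discard the groups of probability zero. Averaging $\sigma$ over each group gives a policy for finitely many types, with the same $\mu$ and nondecreasing allocations. The claim yields a simple policy $\sigma^h$, constant on each group, with $\bar v^h\le\bar v$ and $|q^h(\theta)-q(\theta)|\le1/h$ almost surely.

At each of the finitely many states, $\sigma^h$ is monotone in $\theta$. By Helly's selection theorem, a subsequence converges for almost every $\theta$. By dominated convergence, the admission rates converge, and so do the stationary distributions. As in part (a), the limit is simple. It has allocation $q(\theta)$ almost surely and no larger $\bar v$.

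\emph{Part (c).} Sort the policy by Lemma~\ref{sort}, and stop admissions at a large state $M$. The result is sorted, so its allocation $q^M$ is nondecreasing. Also $(q^M,\bar v^M)\to(q,\bar v)$. Define taxes by \eqref{adj} for $q^M$, using the original $\zeta_i$ and $t_1$. They satisfy IC and converge to $t$. Subtracting a common amount that tends to zero restores IR. Now apply part (a) with cap $M$. \qed

\subsection*{H. Proof of Theorem \ref{sharp} and verification of the example}
Both constructions use the same certificate. In the binary model with $\lambda=2$, every feasible mechanism satisfies
\[
t_1\le q_1,\qquad t_2\le t_1+2(q_2-q_1)\le2q_2-q_1,\qquad t_2\le2q_2-2\bar v+p.
\]
For $z\in[0,1]$, it follows that $t_1+t_2\le L+zp$, where $L=zq_1+2q_2-2z\bar v$. For this $L$, and with $d=d_1$ and $v(-1)=d(-1)=0$, equation \eqref{rec} is
\begin{equation}\label{cert}
d(x-1)=zv(x-1)-2zv(x)-g+d(x)^++\big(d(x)+(2-z)v(x)\big)^+ .
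\end{equation}
Suppose that bounded $v$ and $d$ solve \eqref{cert} for all $x\ge0$, that $d$ and $d_2=d+(2-z)v$ never vanish, and that both are eventually negative. By Lemma~\ref{bellman}, the policy given by their signs is the unique maximizer of $L$. Suppose also that this policy has $0\le q_1\le\min(q_2,\bar v)$, and set $p=2\bar v-q_1\ge\bar v$. Then the taxes \eqref{hatax} with $t_0=0$ are feasible and earn $2q_2=L+zp$. So the policy is the unique optimal policy of both (P) and (P$_0$).

\emph{Theorem \ref{sharp}.} Take $z=3/4$ and $g=1/2$. For $x\ge M+1$, set
\[
v(x)=-\frac14\Big(1-\frac1{x-M}\Big),\qquad d(x)=\frac34v(x)-\frac32v(x+1)-\frac12<0 .
\]
Then $d_2<0$ at these states, and \eqref{cert} holds for $x\ge M+2$. For $1\le x\le M$, put $d(x)=\eta$ if $x\in S$ and $d(x)=-\eta$ otherwise. At $x=M+1$, equation \eqref{cert} is solved by $v(M)=\frac23+\frac43d(M)$. For $0\le x\le M$, provided $d_2(x)>0$, it reads
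\[
d(x-1)=\tfrac34v(x-1)-\tfrac14v(x)-\tfrac12+d(x)^++d(x).
\]
The equations for $x=M,\dots,2$ determine $v(M-1),\dots,v(1)$. Provided $d(0)>0$, those for $x=1$ and $x=0$ form a nonsingular linear system for $v(0)$ and $d(0)$. All these values are continuous in $\eta\ge0$. At $\eta=0$ they are
\[
v(x)=1-3^{x-M-1}\ \ (1\le x\le M),\qquad v(0)=\frac{6+2v(1)}5,\qquad d(0)=\frac{2+v(0)}8 .
\]
So for small $\eta>0$, the function $v$ is strictly decreasing and both provisos hold. The resulting policy admits type 1 on $\{0\}\cup S$ and type 2 on $\{0,\dots,M\}$. Since $v(M+1)=0$, we have $0\le q_1\le q_2=\bar v$, and the certificate applies. Finally, $r(x)=(x-M-1)/(x-M+1)$ is strictly increasing for $x\ge M+2$, so $k\le M+2$. \qed

\emph{The example of Section~\ref{num}.} Take $z=1/2$, $g=180/13$ and
\[
26\big(d(0),\dots,d(4)\big)=(50,-97,-192,-170,30),\qquad d(x)=\tfrac12v(x)-v(x+1)-g\quad(x\ge5).
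\]
For $x\ge5$ we have $-18<v(x)\le-15$, so $d$ and $d_2$ are negative. For $x\le4$, $d_2=d+\frac32v$ is positive. Substitution verifies \eqref{cert}, and the signs give the policy in the table. That policy has $0\le q_1\le\min(q_2,\bar v)$ and $2\bar v-q_1=80/13=p$, so the certificate applies. \qed

\end{document}
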